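# On Fixed-Point Iterations with Unknown Operator-Valued Relaxations in Hilbert Spaces: A Fractional Halpern Scheme and the Optimal Residual Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a Lipschitz pseudocontraction of a real Hilbert space with a fixed point. Suppose that step $n$ provides only $D_n(x_n-Tx_n)$, where $D_n$ is an unknown self-adjoint operator with $(1-\delta)I\le D_n\le(1+\delta)I$ and $0<\delta<1$. Equivalently, the residual is known up to a relative error $\delta$. Put $\nu=\frac2\pi\arccos\delta$. For each $0<\alpha<\nu$ we give an explicit anchored iteration with memory whose best residual after $N$ steps is $O(N^{-\alpha})$, with no condition on the variation of $D_n$. In sufficiently high dimension no method, even a randomized one, can guarantee an order better than $N^{-\nu}$, already for affine nonexpansive mappings. The two bounds match up to a factor $\log^2N$. Restarts give linear convergence under a linear error bound. In separable spaces a multistart version converges strongly, and we apply it to two infinite families of strict pseudocontractions together with a system of cocoercive inclusions.

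## 1. Introduction

In what follows $H$ is a real Hilbert space, $P_K$ is the metric projection onto a closed convex set $K$, and $\operatorname{Fix}(T)$ is the fixed-point set of $T$. A mapping $T:H\to H$ is called

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(ii) *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H;$$

(iii) *pseudocontractive* if this inequality holds with $k=1$, that is, if $I-T$ is monotone.

In case (ii), $I-T$ is monotone and $2/(1-k)$-Lipschitz. All three classes, with Lipschitz continuity assumed in (iii), therefore lead to the problem
$$\text{find }x\in H\text{ with }Fx=0,\qquad F=I-T\text{ monotone and }L\text{-Lipschitz}.\tag{1.1}$$
Its solution set $\Omega$ is always assumed nonempty. Two special cases are the following.

(i) Let $M$ be maximal monotone, $J_{M,\lambda}=(I+\lambda M)^{-1}$, and let $C$ be $\xi$-cocoercive. For $0<\lambda\le2\xi$, the nonexpansive mapping $T=J_{M,\lambda}(I-\lambda C)$ turns (1.1) into the inclusion $0\in Cx+Mx$.

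(ii) If $\Phi$ is convex-concave with Lipschitz gradient, then $F=(\nabla_1\Phi,-\nabla_2\Phi)$ gives the saddle-point problem for $\Phi$.

For nonexpansive $T$, Halpern [1] introduced the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Lieder [2] proved that $x_0=u$ and $\alpha_n=1/(n+2)$ give $\|x_n-Tx_n\|\le2\operatorname{dist}(u,\Omega)/(n+1)$. Park and Ryu [3] showed that no deterministic method does better. Moudafi [4] and Marino and Xu [5] replaced the anchor $u$ by a viscosity term.

Tianchai [6] studied two infinite families of strict pseudocontractions and a system of cocoercive inclusions by means of the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)y_n,\tag{1.2}$$
where $y_n$ is the image of $x_n$ under a nonexpansive mapping built from the data. Its distinctive feature is a relaxation by an operator:
$$\beta_nBx_n+(I-\beta_nB)y_n=x_n-(I-\beta_nB)(x_n-y_n).$$
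However, [6] assumes that $B$ is self-adjoint with $B\ge\overline\beta I$ and $\|B\|=\overline\beta$, which forces $B=\overline\beta I$. It also assumes $\sum|\beta_{n+1}-\beta_n|<\infty$.

Nonscalar relaxations occur in variable metric methods, again under a summability condition. The following is a special case of a theorem of Combettes and Vũ [7]; see also Glaudin [8].

**Theorem CV.** *Let $T$ be nonexpansive with a fixed point, and let $D_n$ be self-adjoint with $aI\le D_n\le bI$, where $0<a\le b<1$. If $(1+t_n)D_{n+1}\ge D_n$ with $t_n\ge0$ and $\sum t_n<\infty$, then $x_{n+1}=x_n-D_n(x_n-Tx_n)$ converges weakly to a fixed point.*

We ask what can be achieved when the relaxations are arbitrary and are not known to the method. After rescaling, the information available at step $n$ is
$$g_n=D_nFx_n,\qquad(1-\delta)I\le D_n\le(1+\delta)I,\qquad\delta<1,\tag{1.3}$$
where $D_n$ may depend on the whole past. By Lemma 2.2, this says exactly that
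$$\|g_n-Fx_n\|\le\delta\|Fx_n\|.\tag{1.4}$$
Thus the question also covers inexact inner solves and biased compression of the residual.

Relative errors have their own history. Rockafellar's criterion (B) for the proximal point method [9] requires summable tolerances. Solodov and Svaiter [10] allow a constant tolerance, but their correction step uses an exact point of the graph of the operator, which (1.4) does not supply. For strongly monotone problems, Vasin et al. [11] obtain admissible error levels for descent-ascent and extragradient methods, and these levels tend to zero as the condition number grows. We know of no earlier dimension-free method that handles all nonexpansive mappings for a fixed $\delta>0$. The usual schemes do not.

**Example 1.1.** Let $H=\mathbb C$ and $Tx=e^{-it}x$, where $0<t<\pi$ and $\tan(t/2)<\delta$. Put $w=(1-e^{-it})(1+i\delta)$. Then $g_n=wx_n$ satisfies (1.4), and $\operatorname{Re}w<0<\operatorname{Im}w$. For every $\eta>0$, every real sequence $\alpha_n\to0$ and every $x_0\ne0$, the iteration $x_{n+1}=(1-\alpha_n)x_n-\eta g_n$ is unbounded, since $|1-\eta w|>1$. Here the anchor is the solution itself.

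In this paper the obstruction is removed by giving the iteration a memory. For $0<\alpha<1$ let
$$h_n=\prod_{k=1}^n\Big(1+\frac{\alpha}{2k}\Big),\qquad a_n=\prod_{k=1}^n\Big(1-\frac{\alpha}{2k}\Big),\qquad c_n=\prod_{k=1}^n\Big(1-\frac{1-\alpha}{k}\Big),\tag{1.5}$$
with $h_0=a_0=c_0=1$. The *fractional Halpern scheme* with anchor $u$ and step $\eta$ is
$$x_0=u,\qquad x_{n+1}=u-\frac{\eta}{h_{n+1}}\sum_{k=0}^nc_{n-k}h_kg_k.\tag{1.6}$$
It is related to classical schemes as follows.

(i) Write $(1-z)^\alpha=1-\sum_{j\ge1}b_jz^j$. Then (1.6) is equivalent to
$$x_n=\frac{a_n}{h_n}u+\sum_{j=1}^n\frac{b_jh_{n-j}}{h_n}x_{n-j}-\eta\frac{h_{n-1}}{h_n}g_{n-1}.$$
The weights of $u,x_0,\dots,x_{n-1}$ are positive and sum to one, so this is an anchored mean value process in the sense of Mann [12].

(ii) In the limit $\alpha=1$ the memory disappears, leaving a relaxed Halpern iteration with anchor weights $1/(2n+1)$.

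Our results are governed by the exponent
$$\nu(\delta)=\frac2\pi\arccos\delta.\tag{1.7}$$
For relaxations between $aI$ and $bI$ it equals $\frac4\pi\arctan\sqrt{a/b}$. If $\alpha<\nu(\delta)$ and $\eta$ is small enough, the best of the first $N$ iterates of (1.6) has residual $O(N^{-\alpha})$ (Theorem 3.3). In high dimension no method has a worst-case order better than $N^{-\nu(\delta)}$ (Theorem 3.5).

Several ideas are borrowed. The robustness of fractional integrators in linear feedback goes back to Bode [13]; see also Matignon [14]. The weights $c_n$ are those of discrete fractional calculus [15]. Lemma 3.1 is a time-weighted multiplier inequality of Zames–Falb type [16], and such multipliers were brought to optimization by Lessard, Recht and Packard [17]. The lower bound combines Nemirovsky's reduction to polynomials [18], a Markov inequality at a corner in the manner of Szegő [19], and the random embeddings of Woodworth and Srebro [20].

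## 2. Preliminaries

For a scalar or $H$-valued sequence $y=(y_n)_{n\ge0}$ put $\|y\|_N=(\sum_{n<N}\|y_n\|^2)^{1/2}$. Let $\Delta^s$ be the operator that multiplies the generating series $\sum y_nz^n$ by $(1-z)^s$. Thus $\Delta^s\Delta^t=\Delta^{s+t}$, and $\Delta=\Delta^1$ is the backward difference with $y_{-1}=0$. We also use the weighted quadratic mean
$$[y]_N=\frac{\|(h_ny_n)\|_N}{\|h\|_N}.$$

**Lemma 2.1** (see [21, 22]). *The following statements hold.*

(1) *A strongly monotone Lipschitz mapping of a Hilbert space into itself is bijective.*

(2) *If $F:H\to H$ is monotone and continuous, then $Fx=0$ if and only if $\langle Fv,x-v\rangle\le0$ for all $v\in H$. In particular, $\Omega$ is closed and convex.*

(3) (Hardy) $\|(y_n/(n+1))\|_N\le2\|\Delta y\|_N$.

**Lemma 2.2.** *For $f,g\in H$, we have $\|g-f\|\le\delta\|f\|$ if and only if $g=Df$ for some self-adjoint $D$ with $(1-\delta)I\le D\le(1+\delta)I$.*

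*Proof.* Sufficiency is clear. For necessity let $e=g-f$. If $e=0$, take $D=I$. Otherwise take $D=I+(\|e\|/\|f\|)S$, where $S$ is a self-adjoint isometry sending $f/\|f\|$ to $e/\|e\|$; a reflection or the identity will do. ∎

**Lemma 2.3.** *Let $0<\alpha<1$.*

(1) *For $0<s<1$, $(1-z)^s=1-\sum_{j\ge1}d_jz^j$ with $d_j$ positive, decreasing and of sum one. Hence $\|\Delta^sy\|_N\le2\|y\|_N$.*

(2) $\Delta^{\alpha/2}h=(1,1,\dots)$ *and* $\Delta^\alpha h=a$. *The operator $\Delta^{-\alpha}$ is convolution with $c$.*

(3) $(n+1)^{\alpha/2}\le h_n\le2(n+1)^{\alpha/2}$, $\ \sum_{n<N}c_n\le3N^\alpha$, *and* $\|a\|_N/\|h\|_N\le\sqrt{2/(1-\alpha)}\,N^{-\alpha}$.

*Proof.* For (1), note that $d_1=s$ and $d_{j+1}=d_j(j-s)/(j+1)$, and let $z\uparrow1$. The coefficient of $z^n$ in $(1-z)^{-1-s}$ is $\prod_{k=1}^n(1+s/k)$. This gives (2), and also $\sum_{n<N}c_n=\prod_{k=1}^{N-1}(1+\alpha/k)$.

The inequalities $1+t\le e^t$ and $1+\alpha/(2k)\ge(1+1/k)^{\alpha/2}$ give the first two assertions of (3), together with $a_n\le(n+1)^{-\alpha/2}$. Therefore $\|a\|_N^2\le N^{1-\alpha}/(1-\alpha)$ and $\|h\|_N^2\ge N^{1+\alpha}/2$. ∎

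**Lemma 2.4** (see [23]). *Let $X$ be compact convex and $Y$ convex, in topological vector spaces. If $\Psi:X\times Y\to\mathbb R$ is separately continuous, concave on $X$ and convex on $Y$, then $\max_X\inf_Y\Psi=\inf_Y\max_X\Psi$.*

**Lemma 2.5** (see [6, Lemma 3.1 and (3.39)–(3.41)] and [24]). *Let $S_i,T_i$ $(i\ge1)$ be $k$-strict pseudocontractions of $H$. For $1\le i\le r$ let $M_i$ be maximal monotone and $C_i$ be $\xi_i$-cocoercive. Suppose that the set $\Omega$ of common fixed points of all $S_i,T_i$ that solve all the inclusions $0\in C_ix+M_ix$ is nonempty.*

*Take $\theta\in[k,1)\setminus\{0\}$, $0<\mu_i\le\mu<1$, $0<\lambda_i\le2\xi_i$, $0<\gamma_0<1$, and $\rho_i>0$ with $\sum\rho_i=1$. Define*
$$R_i=\theta I+(1-\theta)\big(\theta S_i+(1-\theta)T_i\big),\qquad U_{m,m+1}=I,\qquad U_{m,i}=\mu_iR_iU_{m,i+1}+(1-\mu_i)I,$$
$$Q_m=\gamma_0U_{m,1}+(1-\gamma_0)\sum_{i=1}^r\rho_iJ_{M_i,\lambda_i}(I-\lambda_iC_i).$$
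*Then each $R_i$ is nonexpansive, and $Q_m$ converges pointwise to a nonexpansive mapping $Q$ with $\operatorname{Fix}(Q)=\Omega$.*

In this setting $\|Q_{m+1}x-Q_mx\|\le\mu^{m+1}\|R_{m+1}x-x\|$. Summing over $m$ gives
$$\|Qx-Q_mx\|\le\frac{2\mu^{m}}{1-\mu}\|x-p\|,\qquad p\in\Omega.\tag{2.1}$$

## 3. Main Results

Fix $p\in\Omega$ and $0<\alpha<1$, and let $\varphi=\pi\alpha/2$. On $\ell^2=\ell^2(\mathbb N_0;H)$ define
$$(\mathcal Fy)_n=h_nF\Big(p+\frac{y_n}{h_n}\Big),\qquad\mathcal M=(\Delta^{\alpha/2})^*\Delta^{\alpha/2}.$$
The mapping $\mathcal F$ is monotone and $L$-Lipschitz, with $\mathcal F0=0$. The operator $\mathcal M$ is bounded and is given by a symmetric scalar matrix.

**Lemma 3.1.** *For every $y\in\ell^2$ we have $\langle\mathcal Fy,\mathcal My\rangle\ge0$.*

*Proof.* Let $d_j$ be as in Lemma 2.3(1) with $s=\alpha/2$. For $k\ge1$,
$$\mathcal M_{n,n+k}=-d_k+\sum_{j\ge1}d_jd_{j+k}\le0,\tag{3.1}$$
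because $d_{j+k}\le d_k$ and $\sum d_j=1$.

Let $h^K$ agree with $h$ on $\{0,\dots,K\}$ and vanish elsewhere, and put $v=\Delta^{\alpha/2}h^K$. Then $v_n=1$ for $n\le K$ and $v_n\le0$ for $n>K$. Hence
$$(\mathcal Mh^K)_n=v_n-\sum_{j\ge1}d_jv_{n+j}\ge0,\qquad n\le K.\tag{3.2}$$

By continuity we may assume that $y$ is supported in $\{0,\dots,K\}$. Put $x_n=p+y_n/h_n$. By the symmetry of $\mathcal M$,
$$\langle\mathcal Fy,\mathcal My\rangle=\sum_{n\le K}h_n(\mathcal Mh^K)_n\langle Fx_n,x_n-p\rangle-\sum_{n<k\le K}\mathcal M_{n,k}h_nh_k\langle Fx_n-Fx_k,x_n-x_k\rangle.$$
This is nonnegative by (3.1), (3.2) and the monotonicity of $F$. ∎

**Lemma 3.2.** *For every $H$-valued sequence $y$, every $\eta>0$ and every $N\ge1$,*
$$\eta\cos\varphi\,\|\mathcal Fy\|_N\le\|\Delta^\alpha y+\eta\mathcal Fy\|_N.\tag{3.3}$$

*Proof.* First let $y\in\ell^2$. On the unit circle $|\arg(1-z)^\alpha|\le\varphi$. If $|\psi|\le\varphi$, then $|e^{i\psi}-\cos\varphi|\le\sin\varphi$. Therefore
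$$\big|(1-z)^\alpha-\cos\varphi\,|1-z|^\alpha\big|\le\sin\varphi\,|1-z|^\alpha.$$
Under the Fourier transform, $\Delta^\alpha$ is multiplication by $(1-z)^\alpha$. The operator $\mathcal M$ is multiplication by $|1-z|^\alpha$ followed by the projection onto nonnegative indices. Parseval's identity gives
$$\|\Delta^\alpha y-\cos\varphi\,\mathcal My\|\le\sin\varphi\,\|\Delta^\alpha y\|,\qquad\langle\Delta^\alpha y,y\rangle\ge0.\tag{3.4}$$

For $t>0$ put $v=\Delta^\alpha y+ty$, $m=\cos\varphi\,\mathcal My+ty$ and $f=\eta\mathcal Fy$. By (3.4), $\|v-m\|\le\sin\varphi\,\|v\|$. By Lemma 3.1 and monotonicity, $\langle f,m\rangle\ge0$. Thus $\langle f,v\rangle\ge-\sin\varphi\,\|f\|\|v\|$, and
$$\|v+f\|^2\ge\big(\|v\|-\sin\varphi\,\|f\|\big)^2+\cos^2\varphi\,\|f\|^2.$$
With $\mathcal G_t=\Delta^\alpha+tI+\eta\mathcal F$, we have shown that
$$\eta\cos\varphi\,\|\mathcal Fy\|\le\|\mathcal G_ty\|,\qquad y\in\ell^2.\tag{3.5}$$

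Now let $y$ be arbitrary. Let $w$ agree with $\mathcal G_ty$ for $n<N$ and vanish afterwards. On $\ell^2$ the mapping $\mathcal G_t$ is Lipschitz and strongly monotone, so $\mathcal G_ty'=w$ for some $y'\in\ell^2$.

Coordinate $n$ of $\mathcal G_ty$ equals $(1+t)y_n+\eta h_nF(p+y_n/h_n)$ plus a function of $y_0,\dots,y_{n-1}$. This expression is injective in $y_n$. By induction, $y'_n=y_n$ for $n<N$. Applying (3.5) to $y'$ gives
$$\eta\cos\varphi\,\|\mathcal Fy\|_N\le\|w\|=\|\mathcal G_ty\|_N.$$
Letting $t\downarrow0$ proves (3.3). ∎

**Theorem 3.3.** *Let $F:H\to H$ be monotone and $L$-Lipschitz, and let $p\in\Omega$. Let $\{x_n\}$ be generated by (1.6) under the following conditions:*

(C1) $\|g_n-Fx_n\|\le\delta\|Fx_n\|+\varepsilon_n$, *where $0\le\delta<1$ and $\varepsilon_n\ge0$;*

(C2) $0<\alpha<\nu(\delta)$, *so that $\sigma:=\cos(\pi\alpha/2)-\delta>0$;*

(C3) $0<\eta\le\sigma/(40L)$.

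*Put $r_N=\sqrt{2/(1-\alpha)}\,\|u-p\|N^{-\alpha}+\eta[\varepsilon]_N$. Then, for all $N\ge1$,*
$$[Fx]_N\le\frac{5r_N}{2\sigma\eta},\qquad[x-p]_N\le\frac{18}{\sigma}N^\alpha r_N.\tag{3.6}$$
*In particular, if $\varepsilon_n=0$ and $\eta=\sigma/(40L)$, then*
$$\min_{n<N}\|Fx_n\|\le\frac{150\,L\operatorname{dist}(u,\Omega)}{\sigma^2\sqrt{1-\alpha}}\,N^{-\alpha}.\tag{3.7}$$
*In that case the iterate $\hat x_N$ with least $\|g_n\|$, $n<N$, satisfies the same bound multiplied by $(1+\delta)/(1-\delta)$.*

*Proof.* Put $y_n=h_n(x_n-p)$, $f=\mathcal Fy=(h_nFx_n)$ and $e_n=h_n(g_n-Fx_n)$, with $f_{-1}=e_{-1}=0$. Let
$$X=\eta\|f\|_N,\qquad Y=\|u-p\|\,\|a\|_N+\eta\|(h_n\varepsilon_n)\|_N.$$
By Lemma 2.3(3), $Y\le r_N\|h\|_N$. By Lemma 2.3(2), the scheme (1.6) reads
$$(\Delta^\alpha y)_n=a_n(u-p)-\eta(f_{n-1}+e_{n-1}).\tag{3.8}$$
Condition (C1) then gives
$$\|\Delta^\alpha y\|_N\le Y+2X.\tag{3.9}$$
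Adding $\eta f_n$ to both sides of (3.8) and applying Lemma 3.2, we obtain
$$X\cos\varphi\le Y+\delta X+\eta\|\Delta f\|_N.\tag{3.10}$$

Next we estimate $\Delta f$. For $n\ge1$,
$$(\Delta f)_n=h_{n-1}(Fx_n-Fx_{n-1})+(h_n-h_{n-1})Fx_n,$$
$$h_{n-1}(x_n-x_{n-1})=(\Delta y)_n-(h_n-h_{n-1})(x_n-p).$$
Also $(h_n-h_{n-1})/h_n=\alpha/(2n+\alpha)\le1/(n+1)$. Hence
$$\|(\Delta f)_n\|\le L\|(\Delta y)_n\|+\frac{2L\|y_n\|}{n+1},$$
and this also holds for $n=0$. Hardy's inequality and $\Delta=\Delta^{1-\alpha}\Delta^\alpha$ yield
$$\|\Delta f\|_N\le5L\|\Delta y\|_N\le10L\|\Delta^\alpha y\|_N.\tag{3.11}$$

Combining (3.9)–(3.11) with (C3), we get $\sigma X\le Y+\frac\sigma4(Y+2X)$. Since $\sigma\le1$, it follows that $X\le5Y/(2\sigma)$. This is the first inequality in (3.6).

Finally, $y$ is the convolution of $c$ with $\Delta^\alpha y$, so
$$\|y\|_N\le3N^\alpha(Y+2X)\le18N^\alpha Y/\sigma.$$
This is the second inequality. To obtain (3.7), take $p=P_\Omega u$. The assertion on $\hat x_N$ follows from $(1-\delta)\|Fx_n\|\le\|g_n\|\le(1+\delta)\|Fx_n\|$. ∎

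We turn to the lower bound. The next lemma describes a set of complex numbers, each within relative error $\delta$ of the residual multiplier of a nonexpansive linear map, on which polynomials cannot be too small.

**Lemma 3.4.** *For $0<\delta<1$ there is a compact set $E\subset\mathbb C$ with the following properties.*

(1) *For each $w\in E\setminus\{0\}$ there is $\lambda(w)\ne0$ with $|1-\lambda(w)|\le1$ and $|w-\lambda(w)|\le\delta|\lambda(w)|$.*

(2) *If $N\ge1$ and $q$ is a polynomial of degree at most $N+1$ with $q'(0)=1$, then $\max_E|q|\ge\frac19(1-\delta^2)N^{-\nu(\delta)}$.*

*Proof.* Write $\nu=\nu(\delta)$ and $\Lambda=1/(2(1-\delta^2))$. Let $\Sigma=\{\zeta\ne0:|\arg\zeta|<\arccos\delta\}$. Define $E$ as the image of the complement of $\Sigma$ in the Riemann sphere under the Möbius map
$$w=\frac1{\Lambda(1-\zeta)}.$$
It is a compact subset of $\mathbb C$ because $1\in\Sigma$.

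(1) Let $\zeta=se^{i\psi}\notin\Sigma$, with $s\ge0$ and $\cos\psi\le\delta$. Then $|1-\zeta|\ge s-\cos\psi\ge s-\delta$. Therefore
$$\frac12-\operatorname{Re}\frac1w=\Lambda(\operatorname{Re}\zeta-\delta^2)\le\Lambda\delta(s-\delta)\le\frac{\delta}{|w|}.$$
Define $\lambda$ by $1/\lambda=1/w+\max\{0,\frac12-\operatorname{Re}(1/w)\}$. Then $\operatorname{Re}(1/\lambda)\ge\frac12$ and $|1/\lambda-1/w|\le\delta/|w|$. These are equivalent to the two required inequalities.

(2) Put $n=N+1$. The substitution $\zeta=((1+z)/(1-z))^\nu$ makes $w=w(z)$ a conformal map of the unit disc onto the complement of $E$ in the sphere, with a simple pole at $0$. The maximum principle for $z^nq(w(z))$ gives
$$|q(w(z))|\le|z|^{-n}\max_E|q|.$$

Let $\rho=1/(\Lambda(1+(2n+1)^\nu))$. If $|w(z)|=\rho$, then $|\zeta|\ge(2n+1)^\nu$, which forces $|z|\ge n/(n+1)$. Thus $|q|\le e\max_E|q|$ on the whole circle $|w|=\rho$. Cauchy's estimate for $q'(0)$ gives $\max_E|q|\ge\rho/e$. The claim follows from $1+(2N+3)^\nu\le6N^\nu$ and $3e<9$. ∎

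A *method with $N$ evaluations* chooses points $x_1,\dots,x_N$ successively, receives vectors $g_1,\dots,g_N$ satisfying (1.4), and outputs $x_{N+1}$. Each point may be any measurable function of the earlier answers and a random seed. No span condition is imposed.

**Theorem 3.5.** *Let $0<\delta<1$ and $N\ge1$. There is $d=d(N,\delta)$ such that the following holds whenever $\dim H\ge d$. Given $u\in H$, $R>0$ and a method with $N$ evaluations, there are an affine nonexpansive mapping $T$, whose unique fixed point lies at distance $R$ from $u$, and an answering rule satisfying (1.4), such that*
$$\|x_{N+1}-Tx_{N+1}\|\ge\frac{1-\delta^2}{72}\,R\,N^{-\nu(\delta)}\tag{3.12}$$
*with probability at least $3/4$.*

*Proof.* We may take $u=0$ and $R=1$. Choose $\delta'\in(0,\delta)$ with $N^{-\nu(\delta')}\ge\frac12N^{-\nu(\delta)}$. Apply Lemma 3.4 with $\delta'$, and put
$$\tau=\tfrac19(1-\delta'^2)N^{-\nu(\delta')},\qquad t=\tfrac16(\delta-\delta').$$

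First we build a finite-dimensional model. Let $\mathcal Q$ be the set of real polynomials of degree at most $N+1$ with $q(0)=0$ and $q'(0)=1$. By Lemmas 2.4 and 3.4(2), some probability measure $\omega$ on $E$ satisfies
$$\int|q|^2\,d\omega\ge\tau^2,\qquad\forall q\in\mathcal Q.\tag{3.13}$$
Only finitely many moments occur here, so Carathéodory's theorem lets us take $\omega$ finitely supported. Removing an atom at $0$ and renormalizing preserves (3.13).

Regard $V=L^2(\omega;\mathbb C)$ as a real Hilbert space, of dimension $m$. Let $G_0$ and $F_0$ be multiplication by $w$ and by $\lambda(w)$, and let $p_0$ be the constant function $1$. Then $F_0$ is invertible, and
$$\|I-F_0\|\le1,\qquad\|(G_0-F_0)v\|\le\delta'\|F_0v\|,\quad\forall v\in V.\tag{3.14}$$
Let $V_k$ be the real span of $w,\dots,w^k$, with $V_0=\{0\}$. If $\xi\in V_{k-1}$, then $G_0(\xi-p_0)\in V_k$. If $\xi\in V_N$, then $-G_0(\xi-p_0)$ is represented by a polynomial in $\mathcal Q$. Hence
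$$\|F_0(\xi-p_0)\|\ge\tau/2,\qquad\xi\in V_N.\tag{3.15}$$

Next we embed the model. Let $U$ be a uniformly random linear isometry from $V$ into a fixed $d$-dimensional subspace of $H$. Put
$$Fx=UF_0(U^*x-p_0)+(I-UU^*)x.$$
The linear part of $T=I-F$ is $U(I-F_0)U^*$. So $T$ is nonexpansive, and its only fixed point is the unit vector $Up_0$.

For the $k$th point $x=x_k$, $k\le N+1$, write
$$\xi=P_{V_{k-1}}U^*x,\qquad x'=x-U\xi,\qquad\zeta=U^*x',\qquad\bar g=UG_0(\xi-p_0)+x'.$$
The answering rule returns $\bar g$ if this vector satisfies (1.4), and $Fx$ otherwise.

Consider the auxiliary run in which $\bar g$ is always returned. The $k$th answer is determined by $x_k$ and $U|_{V_k}$. Consequently $x_k$ and $x'$ depend only on the seed and $U|_{V_{k-1}}$. Given these data, the rest of $U$ is a uniformly random isometry into a space of dimension at least $d-m$. The conditional expectation of $\|\zeta\|^2$ is therefore at most $m\|x'\|^2/(d-m)$.

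Take $d\ge m+4m(N+1)/t^2$. By Markov's inequality, with probability at least $3/4$,
$$\|\zeta\|\le t\|x'\|\quad\text{for every }k\le N+1.\tag{3.16}$$

Assume (3.16), and let $f_0=F_0(\xi-p_0)$. The decomposition
$$Fx=U(f_0+F_0\zeta)+(x'-U\zeta)$$
is orthogonal. It gives successively $\|x'\|\le2\|Fx\|$, $\|\zeta\|\le2t\|Fx\|$, and
$$\|f_0\|\le(1+4t)\|Fx\|.\tag{3.17}$$
By (3.14),
$$\|\bar g-Fx\|=\|(G_0-F_0)(\xi-p_0)+(I-F_0)\zeta\|\le(\delta'+6t)\|Fx\|=\delta\|Fx\|.$$
So on the event (3.16) the actual and auxiliary runs coincide. At $k=N+1$, (3.15) and (3.17) give $\|Fx_{N+1}\|\ge\tau/4$, which implies (3.12). By Fubini's theorem, some fixed $U$ has this property with probability at least $3/4$ over the seed. ∎

**Corollary 3.6.** *Let $\dim H=\infty$ and $0<\delta<1$. Let $e_N$ be the infimum of the residuals that methods with $N$ evaluations can guarantee, with probability at least $1/2$, for all answers satisfying (1.4) and all nonexpansive mappings with a fixed point within distance $R$ of $u$. Then*
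$$\frac{1-\delta^2}{72}\,RN^{-\nu(\delta)}\le e_N\le C_\delta\,RN^{-\nu(\delta)}\log^2N,\qquad N\ge2.$$
*The upper bound is attained by a deterministic method.*

*Proof.* The lower bound is Theorem 3.5. Write $\nu=\nu(\delta)$. If $1/\log N\le\nu/2$, apply Theorem 3.3 with $L=2$ and $\alpha=\nu-1/\log N$. Then $N^{-\alpha}=eN^{-\nu}$, $1-\alpha\ge1-\nu$, and $\sigma\ge\sin(\pi\nu/4)/\log N$. For the finitely many remaining $N$, output $u$ and enlarge $C_\delta$. ∎

*Remark 3.7.* The scheme (1.6) compares with (1.2) and Theorem CV as follows.

(1) The relaxations need not be scalar, commute, converge, or be known. Only $\delta$ and $L$ enter the parameters.

(2) The price is a decrease of the exponent from $1$ to $\nu(\delta)$. For unknown relaxations, Theorem 3.5 shows that every dimension-free method pays it.

(3) Absolute errors do not accumulate. If $\varepsilon_n\le\varepsilon$, then (3.6) gives $\liminf\|Fx_n\|\le5\varepsilon/(2\sigma)$.

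(4) The scheme stores all previous answers, and its estimates concern weighted means and the best iterate. We do not claim that the whole sequence (1.6) converges; convergent versions are given below. We do not know whether the factor $\log^2N$ can be removed.

## 4. Applications

**Theorem 4.1.** *Under the hypotheses of Theorem 3.3, let $\varepsilon_n=0$ and $\eta=\sigma/(40L)$. Suppose that $\kappa\operatorname{dist}(x,\Omega)\le\|Fx\|$ for some $\kappa>0$ and all $x$, as holds when $F$ is $\kappa$-strongly monotone. Put*
$$K=\frac{150(1+\delta)}{(1-\delta)\sigma^2\sqrt{1-\alpha}},\qquad N=\big\lceil(2KL/\kappa)^{1/\alpha}\big\rceil.$$
*Let $u_{k+1}$ be the point $\hat x_N$ obtained from the anchor $u_k$. Then $\|Fu_k\|\le2^{-k}\|Fu_0\|$, and $\{u_k\}$ converges linearly to a point of $\Omega$.*

*Proof.* Theorem 3.3 gives $\|Fu_{k+1}\|\le KLN^{-\alpha}\operatorname{dist}(u_k,\Omega)\le\frac12\|Fu_k\|$. Since $N$ is fixed and $h_n\ge1$, the second inequality of (3.6) with $p=P_\Omega u_k$ gives
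$$\|u_{k+1}-u_k\|=O(\operatorname{dist}(u_k,\Omega))=O(2^{-k}).$$
The sequence therefore converges linearly, and its limit is a zero of $F$. ∎

**Theorem 4.2.** *Let $M$ be maximal monotone with a zero, and let $\lambda>0$ and $0<\delta<1$. In (1.6) take $g_n=(1-\delta^2)(x_n-z_n)$, where*
$$\|z_n-J_{M,\lambda}x_n\|\le\delta\|z_n-x_n\|.$$
*If (C2) holds and $\eta=\sigma/40$, then (3.7) holds with $F=I-J_{M,\lambda}$ and $L=1$.*

*Proof.* The mapping $F$ is monotone and $1$-Lipschitz. Expanding squares shows that $\|g-f\|\le\delta\|g\|$ is equivalent to $\|(1-\delta^2)g-f\|\le\delta\|f\|$. Thus (C1) holds with $\varepsilon_n=0$, and Theorem 3.3 applies. ∎

So, for the purpose of obtaining small residuals, Rockafellar's criterion (B) may be used with a constant tolerance.

The next theorem obtains strong convergence by running (1.6) from many anchors. Its last step is the standard argument of Mosco convergence [25], and no rate is claimed.

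**Theorem 4.3.** *Let $H$ be separable, let $\{v_j\}$ be dense in $H$, and let $\Gamma:H\to H$ be a contraction. Let $F$ be as in Theorem 3.3. For each $j$ let $x_n^j,g_n^j$ be generated by (1.6) with anchor $v_j$, under (C1)–(C3) with $\varepsilon_n=C/(n+1)$. The constants $C,\delta,\alpha,\eta$ are independent of $j$.*

*Choose integers $N_m$ with $N_m^\alpha/m\to\infty$. Let $K_m$ be the convex hull of those $x_n^j$, with $j\le m$ and $n<N_m$, for which*
$$\Big(\|g_n^j\|+\frac1{n+1}\Big)\big(1+\|x_n^j\|\big)\le\frac1m.\tag{4.1}$$
*Then $K_m\ne\emptyset$ for large $m$, and the points $z_m=P_{K_m}\Gamma z_m$ converge strongly to the unique point $x^*=P_\Omega\Gamma x^*$.*

*Proof.* First we show that
$$\operatorname{dist}(p,K_m)\to0,\qquad\forall p\in\Omega.\tag{4.2}$$
By Lemma 2.3(3), $[(1/(n+1))]_N=O(N^{-(1+\alpha)/2})=o(N^{-\alpha})$. Fix $j$, and put $s_n=\|g_n^j\|+1/(n+1)$. From (C1) and (3.6),
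$$[s]_N=O(N^{-\alpha}),\qquad[x^j-p]_N\le C_1\|v_j-p\|+o(1),$$
where $C_1$ does not depend on $j$.

A nonnegative sequence exceeds twice its quadratic mean on a set of weight at most $1/4$. Hence at some $n<N_m$, both $s_n$ and $\|x_n^j-p\|$ are at most twice their means. For large $m$ this iterate satisfies (4.1). Therefore $\limsup_m\operatorname{dist}(p,K_m)\le2C_1\|v_j-p\|$, and the density of $\{v_j\}$ gives (4.2).

Next, by (C1), every point $x$ that passes (4.1) satisfies $\|Fx\|(1+\|x\|)\le C_2/m$, where $C_2=\max\{1,C\}/(1-\delta)$. For each $v\in H$, monotonicity gives
$$\langle Fv,x-v\rangle\le\langle Fx,x-v\rangle\le C_2(1+\|v\|)/m.$$
The left side is affine in $x$, so its bound extends to all $x\in K_m$. By Lemma 2.1(2), every weak cluster point of a sequence $w_m\in K_m$ belongs to $\Omega$.

Finally let $w_m=P_{K_m}\Gamma x^*$. By (4.2),
$$\limsup\|w_m-\Gamma x^*\|\le\|x^*-\Gamma x^*\|.$$
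Since $x^*$ is the unique point of $\Omega$ nearest to $\Gamma x^*$, we get $w_m\rightharpoonup x^*$. The same inequality then gives $w_m\to x^*$. If $q<1$ is the Lipschitz constant of $\Gamma$, then $(1-q)\|z_m-x^*\|\le\|w_m-x^*\|\to0$. ∎

We close with the problem of [6], now with nonscalar relaxations and no condition on their variation.

**Theorem 4.4.** *Let the data and $Q_m,Q,\Omega$ be as in Lemma 2.5. Let $B_n$ be any self-adjoint operators with $0\le B_n\le bI$, where $b<1$. Assume (C2) and (C3) with $\delta=b/(2-b)$ and $L=2$. At step $n$ of (1.6), choose $m(n)$ with $\mu^{m(n)}(1+\|x_n\|)\le1/(n+1)$, and set*
$$y_n=Q_{m(n)}x_n,\qquad g_n=\frac2{2-b}\Big(x_n-\big(B_nx_n+(I-B_n)y_n\big)\Big).\tag{4.3}$$
*Then $\min_{n<N}\|x_n-Qx_n\|=O(N^{-\alpha})$.*

*Suppose also that $H$ is separable, that $A$ is self-adjoint with $\overline\gamma I\le A\le I$, and that $f$ is a contraction with constant $q$, where $0<\gamma q<\overline\gamma$. Construct the points $z_m$ of Theorem 4.3 using (4.3) in every run and $\Gamma=I-A+\gamma f$. Then $z_m$ converges strongly to the unique $x^*\in\Omega$ satisfying*
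$$\langle(A-\gamma f)x^*,y-x^*\rangle\ge0,\qquad\forall y\in\Omega.\tag{4.4}$$

*Proof.* Let $F=I-Q$ and $D_n=\frac2{2-b}(I-B_n)$. Then $\|D_n-I\|\le\delta$ and $g_n=D_n(x_n-y_n)$. By (2.1), for a fixed $p\in\Omega$,
$$\|g_n-Fx_n\|\le\delta\|Fx_n\|+2\|Qx_n-y_n\|\le\delta\|Fx_n\|+\frac{4(1+\|p\|)}{(1-\mu)(n+1)}.$$
Since $[(1/(n+1))]_N=o(N^{-\alpha})$, Theorem 3.3 gives the first assertion. The mapping $\Gamma$ is a contraction with constant $1-\overline\gamma+\gamma q$, and (4.4) is equivalent to $x^*=P_\Omega\Gamma x^*$. Theorem 4.3 gives the second assertion. ∎
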